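\documentclass[12pt]{article}
\usepackage{fullpage, parskip}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lap}{\mathrm{Laplace}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\op}{\mathrm{op}}

\title{A short proof of posterior contraction for the\\ chain graph spike-and-slab LASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shen, Sol\'{i}s-Lemus, and Deshpande obtained a posterior contraction rate for sparse Gaussian chain graph models with spike-and-slab LASSO priors.
We give a short, self-contained proof of their theorem that uses no tests, sieves, covering numbers, or bounds on the posterior dimension.
The direct effects and the precision matrix are the natural parameters of the model.
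Because of this, the posterior can be bounded on each cube of a fixed grid using only a first moment of the sufficient statistic.
The sum over the cubes then factors into one-dimensional geometric series.
The same proof shows that the prior need not keep the precision matrix away from singularity, and that the number of predictors enters the rate only through a logarithm.
\end{abstract}

\section{Introduction}

\subsection{Motivation: Direct effects on correlated outcomes}

A change in diet may act on one gut microbe and reach many others only through their interactions with it.
To separate effects of the first kind from those of the second, \citet{Shen2022} use the Gaussian chain graph model
\begin{equation}
\label{eq:model}
y_i \mid \Psi,\Omega \sim \mathcal{N}(\Omega^{-1}\Psi^{\top}x_i,\ \Omega^{-1}), \qquad i = 1,\ldots,n, \quad \text{independently}.
\end{equation}
The $p\times q$ matrix $\Psi$ holds the direct effects of the predictors, and the $q\times q$ precision matrix $\Omega$ holds the interactions among the outcomes.
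Their chain graph spike-and-slab LASSO (cgSSL) gives both matrices entry-wise sparsity priors.
Their main theorem says that the resulting posterior concentrates around the true regression function and the true precision matrix at an explicit rate.
Its proof occupies a long supplement.

\subsection{Working with the natural parameters}

Let $X$ and $Y$ be the matrices with rows $x_i^{\top}$ and $y_i^{\top}$, and let $v$ be the vector of free entries of $(\Psi,\Omega)$.
Expanding the Gaussian density shows that $Y$ has density
\begin{equation}
\label{eq:expfam}
f_v(Y) = \exp\left\{\tr(\Psi^{\top}X^{\top}Y) - \tfrac12\tr(\Omega Y^{\top}Y) - \Lambda(v)\right\}
= \exp\{\langle v,T\rangle - \Lambda(v)\}.
\end{equation}
Here $T = T(Y)$ has coordinates $(X^{\top}Y)_{j,k}$, $-(Y^{\top}Y)_{k,k'}$ for $k<k'$, and $-\frac12(Y^{\top}Y)_{k,k}$.

The mean $X\Psi\Omega^{-1}$ is very sensitive to $v$ when $\Psi$ is large or $\Omega$ is nearly singular, and this makes nearby likelihoods awkward to compare.
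In Equation~\eqref{eq:expfam}, however, all of that sensitivity sits in $\Lambda$, which does not involve the data.
So to bound the likelihood on a small cube, we can compare it with the likelihood at a point where $\Lambda$ is nearly smallest.
This point is not random, and we never have to estimate how $\Lambda$ varies across the cube.

\subsection{Our contributions}

We turn this observation into an elementary proof of Theorem~1 of \citet{Shen2022}, under the original assumptions and with the original rate and uniformity.
Two extensions come at no cost.
The prior may be supported on the whole positive definite cone, and the rate can be sharpened to cover $p>n$.

Section~\ref{sec:background} describes the prior and the earlier work on which we draw.
Section~\ref{sec:theory} outlines the argument and states the results, and Section~\ref{sec:discussion} discusses their scope.
Complete proofs follow in the Supplementary Materials.

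\section{Background}
\label{sec:background}

\subsection{The cgSSL prior}

Write $\Lap(\gamma)$ for the law with density $\frac{\gamma}{2}e^{-\gamma|x|}$ and $\Exp(\gamma)$ for the exponential law with rate $\gamma$.
Let $P$ be the product measure under which the coordinates of $v$ have laws
\begin{align*}
\psi_{j,k} &\sim (1-\theta)\,\Lap(\lambda_0) + \theta\,\Lap(\lambda_1), \\
\omega_{k,k'} &\sim (1-\eta)\,\Lap(\xi_0) + \eta\,\Lap(\xi_1) \qquad (k<k'), \\
\omega_{k,k} &\sim \Exp(\xi_1).
\end{align*}
The two mixtures are spike-and-slab LASSO priors in the sense of \citet{Rockova2018}.
The cgSSL prior is $\Pi = P(\,\cdot\mid V)$, where $V = \{v : \Omega\succ\tau I\}$.
In their asymptotic analysis, \citet{Shen2022} take $\theta$ and $\eta$ to be deterministic and $\tau$ to be a small positive constant.
The factor $P(V)$ cancels from Bayes' formula, so for $A\subset V$,
\begin{equation}
\label{eq:bayes}
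\Pi(A\mid Y) = \frac{\int_A f_v(Y)\,P(dv)}{\int_V f_v(Y)\,P(dv)}.
\end{equation}

\subsection{Tests, sieves \& fractional moments}

The only earlier proof of the theorem that we know of is the original one.
It follows \citet{Ning2020} and \citet{Bai2022} in verifying the conditions of a general theorem from \citet{Ghosal2017}.
This requires bounds on $P(V)$, on the prior mass of a Kullback--Leibler neighborhood, and on the effective dimension of the posterior.
It also requires a sieve, a family of local likelihood ratio tests, and a packing lemma for approximately sparse vectors.\footnote{In the arXiv version, the sieve imposes $\|\Omega\|_1\le 8C_3q$ for a constant $C_3$, and its complement is said to have exponentially small prior mass. Given the other entries, however, $\omega_{1,1}$ is a non-negative shift of an $\Exp(\xi_1)$ variable. The sieve therefore has prior mass at most $8C_3q\xi_1$, which tends to zero under Assumptions A2 and A4 below. That step needs repair; our proof does not rely on it.}
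\citet{ShenDeshpande2022} take the same route for the marginal regression model.

Our proof belongs to a different line of work.
\citet{Walker2004} and \citet{Walker2007} replaced covering numbers by sums of square roots of prior masses.
\citet{Zhang2006}, \citet{XingRanneby2009}, and \citet{Xing2008a,Xing2008b} used general powers $\alpha\in(0,1)$.
We borrow from these papers the device of bounding a posterior probability by its $\alpha$-th power and summing over a partition.
Closest to our argument is \citet[Remark~9 and Section~3.2]{Jiang2014}, who evaluated such sums on a grid of cubes and factored them for product priors.
More recently, \citet{LiLu2026} used fractional moments to sum over supports in sparse generalized linear models.

The general theorems in this literature are applied to cells that are small in a statistical sense, such as Hellinger diameter, $L_1$ diameter, or bracketing radius.
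Cubes of a fixed side are not uniformly small in that sense under the model in Equation~\eqref{eq:model}.
What we add is the choice of a representative with nearly minimal $\Lambda$, which removes the need for such smallness, together with a choice of $\alpha$ for which the spike-and-slab coordinates contribute only a bounded factor to the sum.
Our final step, from log-affinity to Frobenius norms, is a version of the one in \citet{Ning2020}.
We include its proof.

\section{Asymptotic theory of cgSSL}
\label{sec:theory}

\subsection{Proof strategy}

Let $v_0$ correspond to the true parameters $(\Psi_0,\Omega_0)$, and write $f_0$ and $\E_0$ for the true density and expectation.
We measure the distance from the truth by the log-affinity
\[
\rho(v) = -\log\int\sqrt{f_vf_0}.
\]
We cut the parameter space into cubes $C$ of equal side and let $C_0$ be the one containing $v_0$.
Lemma~\ref{lem:grid} bounds the posterior tail of $\rho$ in terms of two quantities: the first moment of $T$ on $C_0$, and the ratio $\sum_C P(C)^{\alpha}/P(C_0)$.
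The first is bounded by the Cauchy--Schwarz inequality (Lemma~\ref{lem:moment}) and the second by a geometric series (Lemma~\ref{lem:prior}).
The closed form of $\rho$ for Gaussian laws then controls both losses (Lemma~\ref{lem:affinity}).

\subsection{Contraction of cgSSL}

We write $a_n\lesssim b_n$ if $a_n$ is at most a constant multiple of $b_n$, and $a_n\asymp b_n$ if the reverse also holds.
Put
\[
Q = q(q-1)/2, \qquad m = \max\{p,q\}, \qquad s = \max\{p,q,s_0^{\Omega},s_0^{\Psi}\}, \qquad \epsilon_n^2 = \frac{s\log m}{n}.
\]
As in \citet{Shen2022}, the design $X$ is deterministic, its columns have norm $\sqrt n$, and the following conditions hold for fixed constants $a_1,b_1,b_2,a,b,a'>0$ and $b'>1/2$.
\begin{itemize}
\item[\textbf{A1}] $\|\Psi_0\|_{\op}<a_1$, and the eigenvalues of $\Omega_0$ lie in $[1/b_2,1/b_1]$.
\item[\textbf{A2}] $\Psi_0$ and $\Omega_0$ have at most $s_0^{\Psi}$ and $s_0^{\Omega}$ non-zero free entries. Moreover, $\log n\lesssim\log p$, $\log n\lesssim\log q$, and $\epsilon_n\to0$.
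\item[\textbf{A3}] $(1-\theta)/\theta\asymp(pq)^{2+a'}$, $\ \lambda_0\asymp\max\{n,pq\}^{2+b'}$, and $\lambda_1\asymp1/n$.
\item[\textbf{A4}] $(1-\eta)/\eta\asymp\max\{Q,pq\}^{2+a}$, $\ \xi_0\asymp\max\{Q,pq,n\}^{4+b}$, and $\xi_1\asymp1/\max\{Q,n\}$.
\end{itemize}

\begin{theorem}[Posterior contraction]
\label{thm:main}
Fix $\tau\in[0,1/b_2)$ and assume A1--A4. For some constant $M_1$,
\begin{align*}
\sup\ \E_0\,\Pi\left(\|X(\Psi\Omega^{-1}-\Psi_0\Omega_0^{-1})\|_F^2\ge M_1n\epsilon_n^2 \,\middle|\, Y\right) &\longrightarrow 0, \\
\sup\ \E_0\,\Pi\left(\|\Omega-\Omega_0\|_F^2\ge M_1\epsilon_n^2 \,\middle|\, Y\right) &\longrightarrow 0,
\end{align*}
where the suprema run over all $(\Psi_0,\Omega_0)$ allowed by A1 and A2.
\end{theorem}

The case $0<\tau<1/b_2$ is Theorem~1 of \citet{Shen2022}.
The case $\tau=0$ shows that the eigenvalue bound they added to the prior can be dropped.

The proof rests on the following finite-sample inequality, which holds in any exponential family.

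\begin{lemma}[Grid inequality]
\label{lem:grid}
Let $f_v = \exp\{\langle v,T\rangle-\Lambda(v)\}$ be probability densities indexed by a Borel set $V\subset\R^D$.
Let $P$ be a probability measure on $\R^D$, and define the posterior by Equation~\eqref{eq:bayes}.
Partition $\R^D$ into a grid of half-open cubes $C$ of side $h$.
Suppose that the cube $C_0$ containing $v_0$ lies in $V$, that $P(C_0)>0$, and that for some $\kappa>0$,
\[
h\,\E_v\|T\|_1\le\kappa \qquad \text{for all } v\in C_0.
\]
Then for all $\alpha\in[1/2,1)$, $r\ge\kappa$, and $t>0$,
\[
\E_0\,\Pi(\rho\ge t\mid Y)\ \le\ \frac{\kappa}{r} + e^{4r-2(1-\alpha)t}\,\frac{\sum_C P(C)^{\alpha}}{P(C_0)}.
\]
\end{lemma}

The moment condition concerns only the cube that contains the truth.
This is why neither a sieve nor a positive $\tau$ is needed.
The proof of Theorem~\ref{thm:main} also gives a sharper rate, of the form that \citet{ShenDeshpande2022} found for the marginal regression model.

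\begin{corollary}[Many predictors]
\label{cor:sharp}
Theorem~\ref{thm:main} remains true if $\epsilon_n$ is defined with $s=\max\{q,s_0^{\Omega},s_0^{\Psi}\}$, both in A2 and in the conclusion.
\end{corollary}

\section{Discussion}
\label{sec:discussion}

Sparsity enters our argument only through one-dimensional calculations with the prior, and we never show that the posterior is sparse.
Accordingly, the dimension recovery lemma of \citet{Shen2022} is neither used nor reproved here.

The argument does depend on the prior being a truncated product measure in the natural parameters.
It does not apply as written to entry-wise priors on the marginal effects $\Psi\Omega^{-1}$.
Like the original theorem, it also treats $\theta$ and $\eta$ as deterministic.
Under the Beta hyperpriors used in practice, Lemma~\ref{lem:grid} still holds, but the sum over cubes no longer factors and would need a new estimate.

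\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}
{\LARGE\textbf{Supplementary Materials}}
\end{center}

\section{Proofs of posterior contraction for cgSSL}

All constants below, and all thresholds implicit in ``for large $n$,'' are uniform over the designs and true parameters allowed in Theorem~\ref{thm:main}.

\subsection{The grid inequality}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
If $v,v'\in V$ lie in the same cube, then
\begin{equation}
\label{eq:cube}
\left|\log(f_v/f_{v'}) + \Lambda(v)-\Lambda(v')\right| = |\langle v-v',T\rangle| \le h\|T\|_1.
\end{equation}
By Markov's inequality, the event $E=\{h\|T\|_1\le r\}$ fails with probability at most $\kappa/r$ under $f_0$.

\emph{Denominator.}
For $v\in C_0$, non-negativity of the Kullback--Leibler divergence and Equation~\eqref{eq:cube} give
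\[
0\le\E_v\log(f_v/f_0)\le\kappa-\Lambda(v)+\Lambda(v_0).
\]
Thus $\Lambda(v)-\Lambda(v_0)\le r$, and Equation~\eqref{eq:cube} yields $f_v\ge e^{-2r}f_0$ on $E$.
On $E$, the denominator in Equation~\eqref{eq:bayes} is therefore at least $e^{-2r}P(C_0)f_0$.

\emph{Numerator.}
Let $A=\{v\in V:\rho(v)\ge t\}$, and let $C$ be a cube that meets $A$.
The function $\Lambda$ is bounded below on $A\cap C$, because
\[
0\le\E_0\log(f_0/f_v)=\Lambda(v)-\Lambda(v_0)-\langle v-v_0,\E_0T\rangle.
\]
So we may fix a non-random point $v_C\in A\cap C$ with $\Lambda(v_C)\le r+\inf_{A\cap C}\Lambda$.
On $E$, Equation~\eqref{eq:cube} gives $f_v\le e^{2r}f_{v_C}$ for all $v\in A\cap C$.

\emph{Summation.}
A probability is at most its $\alpha$-th power, and $e^{4r}/P(C_0)\ge1$. Hence, on $E$,
\[
\Pi(A\cap C\mid Y)
\le\left(\frac{e^{4r}P(C)}{P(C_0)}\,\frac{f_{v_C}}{f_0}\right)^{\alpha}
\le\frac{e^{4r}}{P(C_0)}\,P(C)^{\alpha}\left(\frac{f_{v_C}}{f_0}\right)^{\alpha}.
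\]
Since $\rho(v_C)\ge t$, H\"{o}lder's inequality gives
\[
\E_0\left(\frac{f_{v_C}}{f_0}\right)^{\alpha}
=\int\left(\sqrt{f_{v_C}f_0}\right)^{2-2\alpha}f_{v_C}^{\,2\alpha-1}
\le e^{-2(1-\alpha)t}.
\]
Summing over the cubes and adding the probability of $E^c$ proves the lemma.
\end{proof}

\subsection{The moment condition}

From now on we work with the chain graph model, and we set
\[
N=\max\{n,pq\}, \qquad h=N^{-5/2}, \qquad I_\ell=\left[(\ell-\tfrac12)h,\ (\ell+\tfrac12)h\right) \quad (\ell\in\mathbb{Z}).
\]
The cubes are the products of the intervals $I_\ell$.

\begin{lemma}[First moment]
\label{lem:moment}
There is a constant $c_1$ such that, for large $n$, we have $C_0\subset V$ and $h\,\E_v\|T\|_1\le c_1q$ for all $v\in C_0$.
\end{lemma}

\begin{proof}
On $C_0$, both $\|\Psi-\Psi_0\|_F$ and $\|\Omega-\Omega_0\|_F$ are at most $Nh$, which tends to zero.
By A1 and $\tau<1/b_2$, for large $n$ every point of $C_0$ satisfies $\Omega\succ\tau I$, $\|\Omega^{-1}\|_{\op}\le2b_2$, and $\|\Psi\|_{\op}\le2a_1$.
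As $\|X\|_F^2=np$, it follows that
\[
\E_v\|Y\|_F^2=\|X\Psi\Omega^{-1}\|_F^2+n\tr(\Omega^{-1})\lesssim np+nq\le 2N^2.
\]
The column norms of $X$ sum to $p\sqrt n$, and those of $Y$ sum to at most $\sqrt q\,\|Y\|_F$.
Applying Cauchy--Schwarz to each coordinate of $T$ gives
\[
\|T\|_1\le p\sqrt{nq}\,\|Y\|_F+q\|Y\|_F^2.
\]
Since $p\sqrt{nq}\le N^{3/2}$, we conclude that $\E_v\|T\|_1\lesssim N^{5/2}+qN^2\le 2q/h$.
\end{proof}

\subsection{The prior on the grid}

By A2, $n$ is at most a fixed power of $m$; in particular $m\to\infty$.
By A3 and A4, the reciprocals of $\theta,\eta,\lambda_1,\xi_1$, and $h$ are then also at most fixed powers of $m$ for large $n$.
We can therefore fix a constant $K\ge2$ such that, for large $n$,
\begin{equation}
\label{eq:K}
\min\{\theta\lambda_1h,\ \eta\xi_1h\}\ge m^{-K}.
\end{equation}
We take $\alpha=1-1/K$.

\begin{lemma}[Prior masses]
\label{lem:prior}
For large $n$, we have $\sum_C P(C)^{\alpha}\le m^{(3K+5)s}\,P(C_0)$.
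\end{lemma}

\begin{proof}
Let $G$ be $\Lap(\gamma)$ or $\Exp(\gamma)$, and put $u=\gamma h$.
For $\ell\ne0$ we have $|x|\ge|\ell|h/2$ on $I_\ell$, so $G(I_\ell)\le ue^{-u|\ell|/2}$.
Because $\alpha\ge1/2$,
\begin{equation}
\label{eq:geometric}
\sum_{\ell\ne0}G(I_\ell)^{\alpha}\le\frac{2u^{\alpha}}{e^{u/4}-1}\le8u^{-1/K}.
\end{equation}

The spike-and-slab coordinates form two blocks, which we treat together by writing
\[
(w,\gamma_0,\gamma_1,d)=(\theta,\lambda_0,\lambda_1,pq)
\qquad\text{or}\qquad
(\eta,\xi_0,\xi_1,\max\{Q,pq\}).
\]
A block has at most $d$ coordinates, each with law $\mu=(1-w)\Lap(\gamma_0)+w\Lap(\gamma_1)$, and $d\ge m$.
For large $n$, A3 and A4 give $w\le d^{-2}$, $\gamma_1\le1$, and $\gamma_0h\gtrsim d^{\,c}$ with $c=\min\{b'-1/2,1\}>0$.
For the spike, the middle term of Equation~\eqref{eq:geometric} is thus at most $1/d$ for large $n$.
For the slab we use the last term.
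With $(x+y)^{\alpha}\le x^{\alpha}+y^{\alpha}$ and Equation~\eqref{eq:K}, this gives
\begin{equation}
\label{eq:mixture}
1-\mu(I_0)\ \le\ \sum_{\ell\ne0}\mu(I_\ell)^{\alpha}
\ \le\ \frac1d+8w\,(w\gamma_1h)^{-1/K}
\ \le\ \frac1d+\frac{8m}{d^2}\ \le\ \frac9d.
\end{equation}

\emph{The sum over cubes.}
Since $P$ is a product measure, $\sum_C P(C)^{\alpha}$ is a product of one-dimensional sums.
By Equation~\eqref{eq:mixture}, each block contributes at most $(1+9/d)^d\le e^9$.
By Equations~\eqref{eq:K} and~\eqref{eq:geometric}, each diagonal entry of $\Omega$ contributes at most $1+8(\xi_1h)^{-1/K}\le9m$.
Hence
\[
\sum_C P(C)^{\alpha}\le e^{18}(9m)^q.
\]

\emph{The true cube.}
The mass $P(C_0)$ is also a product over coordinates.
By Equation~\eqref{eq:mixture}, the coordinates whose true value is zero contribute at least $(1-9/d)^d\ge e^{-10}$ per block for large $n$.
At most $s_0^{\Psi}+s_0^{\Omega}+q\le3s$ coordinates remain, including the diagonal of $\Omega$.
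By A1, their intervals lie in $[-R,R]$ with $R=1+\max\{a_1,1/b_1\}$, and the diagonal ones lie in $(0,R]$ once $h<1/b_2$.
On each such interval the prior density is at least $\frac12e^{-R}\min\{\theta\lambda_1,\eta\xi_1\}$.
By Equation~\eqref{eq:K}, each has mass at least $\frac12e^{-R}m^{-K}\ge m^{-K-1}$ for large $n$.
Hence
\[
P(C_0)\ge e^{-20}m^{-3(K+1)s}.
\]
Finally, $q\le s$ and $m\to\infty$, so $e^{38}(9m)^q\le m^{2s}$ for large $n$.
\end{proof}

\subsection{From log-affinity to the two losses}

Write $\Sigma=\Omega^{-1}$, $\Sigma_0=\Omega_0^{-1}$, and $\Delta=X(\Psi\Omega^{-1}-\Psi_0\Omega_0^{-1})$.

\begin{lemma}[Gaussian affinity]
\label{lem:affinity}
If $v\in V$ and $\rho(v)\le n/36$, then
\[
\|\Omega-\Omega_0\|_F^2\le\frac{36\,\rho(v)}{b_1^2\,n}
\qquad\text{and}\qquad
\|\Delta\|_F^2\le12b_2\,\rho(v).
\]
\end{lemma}

\begin{proof}
Two Gaussian laws with covariances $\Sigma,\Sigma_0$ and mean difference $\delta$ have log-affinity
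\[
\frac12\log\frac{\det\{(\Sigma+\Sigma_0)/2\}}{\sqrt{\det\Sigma\,\det\Sigma_0}}+\frac14\,\delta^{\top}(\Sigma+\Sigma_0)^{-1}\delta,
\]
as one checks by completing the square \citep[see][]{Kailath1967}.
Let $\nu_1,\ldots,\nu_q>0$ be the eigenvalues of $\Omega_0^{-1/2}\Omega\,\Omega_0^{-1/2}$, and put $z_k=(\nu_k-1)/(\nu_k+1)$.
The ratio of determinants equals $\prod_k(1+\nu_k)/(2\sqrt{\nu_k})=\prod_k(1-z_k^2)^{-1/2}$.
Adding over the $n$ independent rows and using $-\log(1-x)\ge x$, we get
\begin{equation}
\label{eq:rho}
\rho(v)\ge\frac n4\sum_{k=1}^q z_k^2+\frac14\tr\left\{\Delta(\Sigma+\Sigma_0)^{-1}\Delta^{\top}\right\}.
\end{equation}
Both terms are non-negative, so $\sum_k z_k^2\le4\rho(v)/n\le1/9$.
Every $\nu_k$ therefore lies in $[1/2,2]$, and
\[
\|\Omega-\Omega_0\|_F^2\le\|\Omega_0\|_{\op}^2\sum_k(\nu_k-1)^2\le\frac{9}{b_1^2}\sum_k z_k^2\le\frac{36\,\rho(v)}{b_1^2\,n}.
\]
Since every $\nu_k\ge1/2$, we also have $\Sigma+\Sigma_0\preceq3\Sigma_0\preceq3b_2I$.
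The second term in Equation~\eqref{eq:rho} is then at least $\|\Delta\|_F^2/(12b_2)$.
\end{proof}

\subsection{Contraction of $\Omega$ and $X\Psi\Omega^{-1}$}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\[
\kappa=c_1q, \qquad r=n\epsilon_n^2=s\log m, \qquad M=K(3K+10)/2, \qquad t=Mr.
\]
For large $n$ we have $r\ge\kappa$, so Lemmas~\ref{lem:moment} and~\ref{lem:prior} allow us to apply Lemma~\ref{lem:grid}.
As $2(1-\alpha)t=(3K+10)r$, we obtain
\[
\E_0\,\Pi(\rho\ge Mn\epsilon_n^2\mid Y)
\le\frac{c_1q}{s\log m}+e^{4r-(3K+10)r+(3K+5)r}
\le\frac{c_1}{\log m}+\frac1m.
\]
This bound does not depend on $(\Psi_0,\Omega_0)$ and tends to zero.

For large $n$ we also have $M\epsilon_n^2\le1/36$.
Put $M_1=M\max\{36/b_1^2,\,12b_2\}$.
By Lemma~\ref{lem:affinity}, $\rho(v)<Mn\epsilon_n^2$ implies both $\|\Delta\|_F^2<M_1n\epsilon_n^2$ and $\|\Omega-\Omega_0\|_F^2<M_1\epsilon_n^2$.
Both events in the theorem are thus contained in $\{\rho\ge Mn\epsilon_n^2\}$.
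\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The only properties of $s$ used above are $s\ge\max\{q,s_0^{\Omega},s_0^{\Psi}\}$ and $(s\log m)/n\to0$.
\end{proof}

\end{document}
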